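# The effective dimension of stochastic programs with normal right-hand sides

Claude

*Autonomous unpublished manuscript*

Approximation schemes for two-stage stochastic programs improve on sampling when the recourse function is close to a sum of functions of few random variables. We determine how far this can be relied on when the right-hand side has $l$ normal components and the recourse cost has bounded kurtosis. Convexity alone bounds the effective dimension by $O(\sqrt l)$. The exponent is sharp for linear programs of polynomial size, if deterministic rows are allowed. For each $\delta\in(0,1/2)$ and all large $l$, we construct such a program whose effective dimension exceeds $l^{1/2-\delta}$ under every factorization of the covariance matrix. For the gradient, a second program gives $l^{1-\delta}$.

We deduce a threshold for scenario generation from the distribution alone. With at most $\exp(l^{1/2-\delta})$ scenarios, no scheme reduces the mean square error of Monte Carlo by a fixed factor on all rotations of the first program. With $\exp(O(\sqrt l\log l))$ scenarios, one scheme achieves any prescribed factor on every program with a given kurtosis bound.

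Keywords: Approximation, effective dimension, quasi-Monte Carlo, scenario generation, stochastic programming.

## 1. Introduction

We study the two-stage program

$$\text{minimize } c^{\mathrm T}x+\Psi(x)\quad\text{subject to } x\in\mathcal X, \tag{1.1}$$

where $\Psi(x)=E\psi(\xi-Tx)$ and

$$\psi(w)=\min\{q^{\mathrm T}y: Wy=w,\ W_0y=0,\ y\ge0\}. \tag{1.2}$$

The vector $\xi\in\mathbb R^l$ is normal, and $W_0$ holds the second-stage rows without random data. The *size* of the problem is the number of components of $y$. We assume that $\psi$ is finite.

Fix $x$ and write $\xi$ as an affine image of a standard normal vector $z\in\mathbb R^l$. The recourse cost becomes a convex Lipschitz function $f(z)$, and $\Psi(x)=Ef$. Monte Carlo with $N$ scenarios has mean square error $\operatorname{Var}f/N$.

Birge and Qi [2] proposed to do better by integrating exactly over low dimensional affine sets, placed at quasi-random points, or by mixing simple continuous distributions. They suggested looking for a linear transformation that makes $f$ nearly separable. Their tests had two and three random variables.

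The same hope underlies the later quasi-Monte Carlo theory. A function has *order at most $d$* if it is a sum of square integrable functions of at most $d$ coordinates each. The *effective dimension* of $f$, in the superposition sense [5], is the least order of a function that accounts for a prescribed fraction $1-\epsilon$ of $\operatorname{Var}f$. Heitsch, Leövey and Römisch [10, 13] explain the efficiency of quasi-Monte Carlo for (1.1) under the hypothesis that it is at most two. In practice one tries to lower it by a *factorization* $z=A\zeta$, where $AA^{\mathrm T}=I$ and $\zeta$ is standard normal. We allow $\zeta$ to have any finite dimension.

We settle the worst-case exponent for these approaches. To exclude integrands whose variance comes from a rare event, we keep

$$\kappa(f)=\|f-Ef\|_4/\sqrt{\operatorname{Var}f}$$

bounded. The results are as follows.

1. For fixed $\epsilon$ and $\kappa$, the effective dimension is $O(\sqrt l)$ (theorem 2.1).
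2. There are problems of size $l^{C(\delta)}$, with $\kappa$ bounded absolutely, on which functions of order $l^{1/2-\delta}$ and exact integration in $l^{1/2-\delta}$ coordinates together remove a vanishing fraction of the variance. This holds for all factorizations at once (theorem 4.2).
3. On another such family, functions of order $l^{1-\delta}$ account for a vanishing fraction of the variance of the gradient (theorem 4.3).
4. The number of scenarios at which a scheme based on the distribution alone can be guaranteed to beat Monte Carlo by a fixed factor is $\exp(l^{1/2+o(1)})$ (theorems 5.2 and 5.3).

The closest earlier results concern convex sets. Ball [1] bounded their Gaussian perimeter by $4l^{1/4}$. Klivans, O'Donnell and Servedio [12] deduced approximation by polynomials of degree $O(\sqrt l)$. Applied to level sets, this gives the exponent in result 1. Our direct proof adds a bound that depends on the instance.

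Nazarov [16] showed that Ball's order is attained, but by polytopes with exponentially many facets. With $k$ facets the perimeter is only $O(\sqrt{\log k})$ (see [12]). One might therefore expect small linear programs to have logarithmic effective dimension. Our main point is that they do not. Bounds for functions of one linear form are given in [11].

Our construction uses the hierarchical lattices of Derrida and Griffiths [9]. The link between small fluctuations of a maximum and its sensitivity to noise is developed by Chatterjee [6]. Amplifying that sensitivity by recursion is familiar for Boolean functions [15]. We show that a recursion using only sums and maxima amplifies it at a nearly extremal rate, and that a random projection then gives the sharp exponent.

Section 2 proves the upper bound and section 3 builds the examples. Section 4 treats lower dimensional approximation, and section 5 treats discrete and combined approximation.

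Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Let $\hat f(\alpha)$ be the coefficients of $f$ in the orthonormal Hermite basis $H_\alpha$. Write $|\alpha|=\sum_i\alpha_i$, and let $\|\alpha\|_0$ count the nonzero entries. A function has order at most $d$ exactly when its coefficients vanish for $\|\alpha\|_0>d$. The part of degree at most $D$ is $f^{\le D}$. Factorizations preserve the decomposition by degree.

A *$\rho$-correlated pair* consists of $z$ and $z'=\rho z+\sqrt{1-\rho^2}\,z''$, with $z''$ an independent copy of $z$. We use the identities [17]

$$E|\nabla f|^2=\sum_\alpha|\alpha|\hat f(\alpha)^2,\qquad Ef(z)f(z')=\sum_\alpha\rho^{|\alpha|}\hat f(\alpha)^2. \tag{1.3}$$

## 2. An upper bound on the effective dimension

Let $\omega(f)=E[z^{\mathrm T}\nabla f(z)]/\sqrt{\operatorname{Var}f}$. This is the derivative of $Ef(tz)$ at $t=1$, measured in standard deviations of the cost.

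**THEOREM 2.1**

Let $f$ be convex, Lipschitz and nonconstant on $\mathbb R^l$, and let $0<\epsilon<1$. Then $0\le\omega(f)\le\sqrt{2l}$, and

$$\|f-f^{\le d}\|_2^2\le\epsilon\operatorname{Var}f\quad\text{whenever}\quad d\ge2\kappa(f)^2\epsilon^{-3/2}(1+2\omega(f)).$$

*Proof*

Normalize so that $Ef=0$ and $\operatorname{Var}f=1$. Integration by parts and the Cauchy–Schwarz inequality give $\omega=E[(|z|^2-l)f]\le\sqrt{2l}$. Convexity and Jensen's inequality give

$$z^{\mathrm T}\nabla f(z)\ge f(z)-f(0)\ge f(z).$$

Hence $\omega\ge0$ and $E(z^{\mathrm T}\nabla f)_+\le\omega+Ef_-\le\omega+1/2$.

Let $u$ be $f$ truncated to $[-t,t]$. Since $u+t\ge0$ and $\Delta f\ge0$, integration by parts gives

$$E|\nabla u|^2=E[\nabla u^{\mathrm T}\nabla f]\le E[(u+t)\,z^{\mathrm T}\nabla f]\le t(1+2\omega).$$

For nonsmooth $f$, the middle inequality follows by mollifying $f$ while keeping $u$ fixed. Also $|f-u|\le f^2/(4t)$. By (1.3),

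$$\|f-f^{\le d}\|_2\le\frac{\kappa^2}{4t}+\left(\frac{t(1+2\omega)}{d}\right)^{1/2}.$$

With $t=\kappa^2/(2\sqrt\epsilon)$, each term is at most $\sqrt\epsilon/2$. □

A polynomial of degree $d$ has order at most $d$. Thus the effective dimension is bounded independently of $l$ when $\kappa$ and $\omega$ are.

## 3. A hierarchical project network

For an integer $s$, put $b(s)=\lceil\exp(s/\log^2s)\rceil$. One step of the construction takes the maximum of $b(s)$ sums of $s$ terms. It turns a correlation defect not much larger than $1/s$ into almost complete decorrelation.

We use the following facts [3, 14]. If $X$ has a log-concave density $p$, mean zero and variance one, then $p\le1$, $p\ge c$ on $[-c,c]$ and at the median, and $P(|X|>t)\le Ce^{-ct}$.

**LEMMA 3.1**

There are absolute constants $s_0$ and $c_0\in(0,1)$ with the following property. Let $s\ge s_0$ and $1/s\le a\le1$. Suppose that $X,X'$ have the same log-concave density and correlation at most $1-a$. From independent copies of this pair, form

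$$M=\max_{j\le b(s)}\sum_{i\le s}X_{ij},\qquad M'=\max_{j\le b(s)}\sum_{i\le s}X'_{ij}.$$

(a) $M$ has a log-concave density, $\operatorname{Var}M\ge\operatorname{Var}X$, and $EM\le s(EX+\sqrt{\operatorname{Var}X})$.

(b) The correlation of $M,M'$, and the probability that the same $j$ attains both maxima, are each at most $s^2\exp(-c_0as/\log^2s)$.

*Proof*

Assume $EX=0$ and $\operatorname{Var}X=1$, and write $b=b(s)$. Let $(S,S')$ be one pair of sums. Let $p$ and $F$ be the density and distribution function of $S$, and put $\bar F=1-F$. Both $p$ and $F$ are log-concave, so the density $bF^{b-1}p$ of $M$ is log-concave.

We first estimate the tail of $S$. Let $\Lambda(\lambda)=\log Ee^{\lambda X}$. The exponential tail bound implies $1/2\le\Lambda''\le2$ on an absolute neighborhood of zero. For $1/(2\log s)\le\lambda\le3/\log s$, put

$$u=s\Lambda'(\lambda),\qquad I=\lambda u-s\Lambda(\lambda)\in[s\lambda^2/4,\ s\lambda^2].$$

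The tilted density $e^{I+\lambda(x-u)}p(x)$ is log-concave, with mean $u$ and variance between $s/2$ and $2s$. It is therefore at most $C/\sqrt s$ everywhere, and at least $c/\sqrt s$ within $c\sqrt s$ of $u$. Since $\lambda\sqrt s$ is large, integration gives

$$\bar F(x)\asymp\frac{p(x)}{\lambda}\asymp\frac{e^{-I-\lambda(x-u)}}{\lambda\sqrt s},\qquad u\le x\le u+c_1\sqrt s. \tag{3.1}$$

Here $c_1$ and the constants implied by $\asymp$ are absolute.

By (3.1), $b\bar F(u)>s$ at the smallest permitted $\lambda$, and $b\bar F(u)<1$ at the largest. Choose $\lambda$ by continuity so that $b\bar F(u)=s$. Then

$$P(M\le u)\le e^{-s},\qquad be^{-I}\le Cs^{3/2}. \tag{3.2}$$

The median $x_0$ of $M$ satisfies $1/2\le b\bar F(x_0)\le1$. It lies in the interval in (3.1), because $b\bar F$ falls from $s$ to at most $Cse^{-c_1\lambda\sqrt s}$ there. The density of $M$ at $x_0$ is thus at most $bp(x_0)\le C\lambda$. Hence $\operatorname{Var}M\ge c/\lambda^2\ge1$. Moreover,

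$$EM\le(\log b+s\Lambda(\lambda))/\lambda\le s.$$

This proves (a).

For (b), note that $E(X-X')^2\ge2a$. For a suitable $C$, the event $\min(X,X')<-C\log s$ has probability at most $s^{-3}$. By Cauchy–Schwarz, it contributes at most $Cs^{-3/2}\le a$ to this expectation. Outside that event,

$$|e^{\lambda X/2}-e^{\lambda X'/2}|\ge c\lambda|X-X'|.$$

Consequently

$$Ee^{\lambda(X+X')/2}=e^{\Lambda(\lambda)}-\tfrac12E(e^{\lambda X/2}-e^{\lambda X'/2})^2\le e^{\Lambda(\lambda)-c\lambda^2a}.$$

Markov's inequality and (3.2) now give

$$bP(S>u,S'>u)\le\eta:=Cs^{3/2}\exp(-cas/\log^2s). \tag{3.3}$$

For large $s$ we have $e^{-s}\le\eta$. So the same $j$ attains both maxima with probability at most $3\eta$.

Let $\Delta(x,y)$ be the covariance of the indicators of $\{M\le x\}$ and $\{M'\le y\}$, and let $\tau(x)=\min(P(M\le x),P(M>x))$. Always $\Delta(x,y)\le\min(\tau(x),\tau(y))$. For $x,y\ge u$,

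$$\Delta(x,y)=P(S\le x,S'\le y)^b-(F(x)F(y))^b\le bP(S>x,S'>y)\le\eta.$$

If $x<u$ or $y<u$, the same bound follows from (3.2). Hoeffding's covariance formula therefore gives

$$\operatorname{Cov}(M,M')=\iint\Delta\le\eta^{1/3}\Big(\int\tau^{1/3}\Big)^2\le C\eta^{1/3}\operatorname{Var}M.$$

The last step uses the exponential tails of $M$. This proves (b). □

Start with a network consisting of one edge. An *$s$-step* replaces a network by $b(s)$ parallel branches, each a series of $s$ copies of it. Give edge $e$ the length $|g_e|$, where $g$ is standard normal, and let $X(g)$ be the length of a longest path. Then $X(g)=\max_\pi\pi^{\mathrm T}g$, where $\pi$ runs over incidence vectors of paths with arbitrary signs.

Let $\Gamma(\rho)$ be the correlation of $X(g)$ and $X(g')$ for a $\rho$-correlated pair. Since $X$ is even, (1.3) shows that $\Gamma$ is an even power series with nonnegative coefficients, with $\Gamma(0)=0$ and $\Gamma(1)=1$.

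From now on, fix $0<\delta<1/2$, put $\beta=\delta/8$, and let $\gamma$ be either $1/2-\beta$ or $1-3\beta$. The integer $l$ is large in terms of $\delta$.

**PROPOSITION 3.2**

There is such a network with $K$ edges, $l\le K\le l^{C(\delta)}$, whose paths all have $n$ edges, and there is a number $D$, such that

$$l^{\gamma-2\beta}\le D\le n\le l^\gamma,\qquad n/D\le l^\beta. \tag{3.4}$$

The variable $X(g)$ has a log-concave density. Its mean $\mu$ and variance $\sigma^2$ satisfy

$$1/4\le\sigma^2\le n/D,\qquad n/2\le\mu\le4n\sigma. \tag{3.5}$$

If $|\rho|\le1-1/(2D)$, then $\Gamma(\rho)\le l^{-4}$, and the longest paths for $g,g'$ use the same branch of the last step with probability at most $l^{-4}$.

*Proof*

Fix $s\ge s_0$ so large that $m=s/\log^4s\ge2$, that $2\le\log^4s\le s^{\beta/2}$, and that $s^2\exp(-c_0\log^2s/2)\le1/2$. Let $\Gamma_j$ belong to the network after $j$ such steps. We claim that

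$$\Gamma_j\big(1-1/(2m^j)\big)\le1/2.$$

For $j=0$ this follows from $\Gamma_0(\rho)\le\rho^2$. If it holds for $j$, convexity gives

$$\Gamma_j\big(1-1/(2m^{j+1})\big)\le1-1/(2m).$$

Lemma 3.1 with $a=1/(2m)$ then proves it for $j+1$.

Let $s'\ge s_0$ be the least integer with $s'^2\exp(-c_0s'/(2\log^2s'))\le l^{-4}$. Then $s'\le\log^2l$ and $l\le b(s')\le l^C$. Take the largest $J$ with $n=s^Js'\le l^\gamma$. Make $J$ steps with parameter $s$ and then one with parameter $s'$, and put $D=m^J$.

Lemma 3.1 with $a=1/2$ proves the last assertion. The number of edges is $(sb(s))^Js'b(s')\le l^{C(\delta)}$. Since $n>l^\gamma/s$ and $n/D\le s'l^{\beta/2}$, we obtain (3.4).

The variance starts at $1-2/\pi>1/4$ and never decreases. Let $R$ be the ratio of mean to standard deviation. Initially $R+2<4$, and by lemma 3.1(a) an $s$-step multiplies $R+2$ by at most $s$. Hence $\mu\le4n\sigma$. A single path gives $\mu\ge n/2$.

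Finally, $|\nabla X|^2=n$ almost everywhere, so (1.3) gives $\sigma^2(1-\Gamma(1-t))\le tn$. Taking $t=1/(2D)$ yields $\sigma^2\le n/D$. □

We now let only $l$ random variables drive all the edges. For a $K\times l$ matrix $G$, define

$$f(z)=X(Gz)/\sqrt l. \tag{3.6}$$

This is the completion time of a project:

$$f(w)=\min\{t_{\rm end}-t_{\rm start}:\ u=w,\ \ t_j-t_i\ge\pm(Gu)_e/\sqrt l\ \text{ for each edge } e=(i,j)\}.$$

After splitting the free variables and adding slacks, it has the form (1.2) and size $O(K)$. With $\xi$ standard normal and $T=I$, we have $\Psi(0)=Ef$ and $\nabla\Psi(0)=-E\nabla f$.

Write $r=|z|/\sqrt l$, $\theta=z/|z|$, and

$$h=f-\mu r=r\,(X(G\theta)-\mu).$$

Recall that $Er^2=1$, $\operatorname{Var}r\le1/l$ and $\|r-Er\|_4\le C/\sqrt l$.

**PROPOSITION 3.3**

There is a matrix $G$ of rank $l$ such that:

(a) $n/2\le|\nabla f|^2\le2n$ almost everywhere;

(b) $\|h\|_2^2\ge\sigma^2/2$ and $\|h\|_4\le C\sigma$;

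(c) $Eh(z)h(z')\le C\sigma^2l^{-4}$ for a $(1-2/D)$-correlated pair, and $\|h^{\le D}\|_2^2\le C\sigma^2l^{-4}$;

(d) $E(v^{\mathrm T}\nabla f)^2\le Cn/l$ for every unit vector $v$.

*Proof*

Let $G$ have independent standard normal entries. There are at most $(2K)^n=e^{o(l)}$ signed paths. For each of them, $|G^{\mathrm T}\pi|^2/n$ is chi-square with $l$ degrees of freedom. A union bound shows that (a) fails with probability $o(1)$. It also shows that $L(G)=\max_\pi|G^{\mathrm T}\pi|/\sqrt l$ satisfies $E_GL^8\le Cn^4$.

For fixed $\theta$, the vector $G\theta$ is standard normal. Hence $E_G\|h\|_2^2=\sigma^2$, and log-concavity gives

$$E_G\|h\|_4^4\le C\sigma^4. \tag{3.7}$$

By the Paley–Zygmund inequality, $\|h\|_2^2\ge\sigma^2/2$ with probability at least an absolute constant $p_0>0$.

Next let $z,z'$ be $\rho$-correlated, with $0\le\rho\le1-2/D$. The squared sine of their angle is $(1-\rho^2)\chi^2_{l-1}/|z'|^2$. It is at least $1/D$ outside an event of probability $Ce^{-cl}$. Outside that event, $|\theta^{\mathrm T}\theta'|\le1-1/(2D)$. Given $z,z'$, the pair $G\theta,G\theta'$ is $\theta^{\mathrm T}\theta'$-correlated. Therefore

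$$E_GEh(z)h(z')=\sigma^2E[rr'\,\Gamma(\theta^{\mathrm T}\theta')]\le2\sigma^2l^{-4}. \tag{3.8}$$

The inner expectation on the left is nonnegative by (1.3).

For (d), let $\Sigma(G)=E[\nabla f\nabla f^{\mathrm T}]$. Rotation invariance shows that $E_G\Sigma$ is a multiple of the identity, and its trace is at most $Cn$. Let $p_j(G)$ be the probability, over $z$, that the longest path uses branch $j$ of the last step. The angle estimate with $\rho=0$ and proposition 3.2 give $E_G\sum_jp_j^2\le2l^{-4}$.

Let $G'$ be an independent copy of $G$. Obtain $G^{(j)}$ from $G$ by taking the rows of branch $j$ from $G'$, and put $\bar L=\max(L(G),L(G'))$. The gradient changes only where branch $j$ is used before or after the replacement. In the Frobenius norm,

$$\|\Sigma(G)-\Sigma(G^{(j)})\|\le2\bar L^2\big(p_j(G)+p_j(G^{(j)})\big).$$

Exchanging those rows between $G$ and $G'$ leaves $\bar L$ unchanged. The Efron–Stein and Cauchy–Schwarz inequalities, together with $\sum_jp_j^2\le1$, give

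$$E_G\|\Sigma-E_G\Sigma\|^2\le8E\Big[\bar L^4\sum_jp_j^2\Big]\le Cn^2l^{-2}. \tag{3.9}$$

Apply Markov's inequality to (3.7), (3.8) and (3.9), with failure probability $p_0/5$ in each case. With positive probability, (a), (b), (d) and the first part of (c) hold together. The second part of (c) follows from (1.3), because $(1-2/D)^D\ge c$. □

## 4. Lower dimensional approximation

Proposition 3.3 concerns degree rather than order. A function of high degree can depend on very few coordinates. The next lemma shows that convexity limits this possibility in every factorization.

**LEMMA 4.1**

Let $f$ be convex and $L$-Lipschitz on $\mathbb R^l$, $l\ge2$. Let $F(\zeta)=f(A\zeta)$ with $AA^{\mathrm T}=I$. If $D\ge2d\ge2$, then

$$\sum_{|\alpha|>D,\ \|\alpha\|_0\le d}|\alpha|\hat F(\alpha)^2\le CL^2(\log l)^{3/2}\sqrt{d/D}.$$

*Proof*

For a function $u$ of one normal variable, let $u^{\ge m}$ be its part of degree at least $m\ge1$. For a scalar $\rho$-correlated pair with $\rho\ge0$,

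$$P(z>a,\ z'\le a)=\frac1{2\pi}\int_\rho^1\frac{e^{-a^2/(1+t)}}{\sqrt{1-t^2}}\,dt\le C\sqrt{1-\rho}\,e^{-a^2/2}.$$

With $\rho=1-1/m$, (1.3) gives $\|(1_{(a,\infty)})^{\ge m}\|_2\le Cm^{-1/4}e^{-a^2/4}$.

Now let $u$ be nondecreasing with $|u|\le L_0$. Up to a constant, it is a superposition of these steps. Minkowski's inequality and integration by parts give

$$\|u^{\ge m}\|_2\le Cm^{-1/4}\int e^{-a^2/4}\,du(a)\le Cm^{-1/4}\int|a\,u(a)|e^{-a^2/4}\,da.$$

Use Cauchy–Schwarz on $|a|\le\sqrt{2\log l}$, and the bound $L_0$ elsewhere. This yields

$$\|u^{\ge m}\|_2^2\le Cm^{-1/2}\big((\log l)^{3/2}\|u\|_2^2+L_0^2/l\big). \tag{4.1}$$

Apply (4.1) to $\partial_iF$ as a function of $\zeta_i$, with $L_0=L|Ae_i|$. Average over the other coordinates and sum over $i$. Since $|\nabla F|\le L$ and $\sum_i|Ae_i|^2=l$,

$$\sum_\alpha\hat F(\alpha)^2\sum_{i:\,\alpha_i>m}\alpha_i\le CL^2(\log l)^{3/2}m^{-1/2}.$$

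Take $m=\lfloor D/(2d)\rfloor$. If $|\alpha|>D$ and $\|\alpha\|_0\le d$, the inner sum is at least $|\alpha|/2$. □

Let $E_I$ denote exact integration over the coordinates of $\zeta$ in a set $I$.

**THEOREM 4.2**

Let $0<\delta<1/2$. For all large $l$ there is a recourse problem of size at most $l^{C(\delta)}$, with standard normal $\xi$ and $\kappa(f)\le C$, that has the following property. For every factorization $z=A\zeta$, every function $g$ of order at most $d=l^{1/2-\delta}$, and every set $I$ of at most $d$ coordinates,

$$\operatorname{Var}E_I[f(A\zeta)-g(\zeta)]\ge(1-l^{-\delta/8})\operatorname{Var}f.$$

*Proof*

Take $\gamma=1/2-\beta$ in section 3. By (3.4) and (3.5), $\mu/\sqrt l\le4\sigma l^{-\beta}$. Since $f=h+\mu r$, proposition 3.3 gives

$$\operatorname{Var}f\ge\sigma^2/4\ge1/16,\qquad\|f-Ef\|_4\le C\sigma,\qquad\|(f-Ef)^{\le D}\|_2\le C\sigma l^{-\beta}. \tag{4.2}$$

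In particular $\kappa(f)\le C$.

Put $F(\zeta)=f(A\zeta)$. Subtracting $g$ and applying $E_I$ leaves $\hat F(\alpha)$ unchanged whenever $\|\alpha\|_0>d$ and $\alpha$ vanishes on $I$. Every other nonzero $\alpha$ belongs to one of three classes. We bound $\sum\hat F(\alpha)^2$ over each.

- If $|\alpha|\le D$, then (4.2) gives $C\sigma^2l^{-2\beta}$.
- If $|\alpha|>D$ and $\|\alpha\|_0\le d$, then lemma 4.1 gives $C(n/D)(\log l)^{3/2}\sqrt{d/D}\le Cl^{-3\beta/2}(\log l)^{3/2}$.
- If $\alpha$ does not vanish on $I$, then proposition 3.3(d) gives the bound $\sum_{i\in I}E(\partial_iF)^2\le Cdn/l\le Cl^{-9\beta}$.

For large $l$ the total is at most $l^{-\beta}\operatorname{Var}f$. □

The case $I=\emptyset$ shows that the exponent in theorem 2.1 is sharp. The case $g=0$ is the sampled lower dimensional approximation of [2, section 4], over an arbitrary subspace. The choices of $A$, $g$ and $I$ may use full knowledge of the problem.

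The main interest of [2] is the gradient. Its effective dimension can be close to the trivial bound $l$.

**THEOREM 4.3**

Let $0<\delta<1/2$. For all large $l$ there is a recourse problem of size at most $l^{C(\delta)}$, with standard normal $\xi$, such that $|\nabla f|$ varies by at most a factor of two and

$$E|\nabla f(A\zeta)-g(\zeta)|^2\ge(1-l^{-\delta/8})\,E|\nabla f-E\nabla f|^2$$

for every factorization and every $g$ whose components have order at most $d=l^{1-\delta}$.

*Proof*

Take $\gamma=1-3\beta$. Since $f$ is even, $E\nabla f=0$. Also $E|\nabla f|^2\ge n/2$.

We have $\nabla F=A^{\mathrm T}\nabla f(A\zeta)$, and $A^{\mathrm T}$ is an isometry. Differentiation lowers $\|\alpha\|_0$ by at most one. So the part of the gradient of order at most $d$ has squared norm at most

$$\sum_{\|\alpha\|_0\le d+1}|\alpha|\hat F(\alpha)^2.$$

By (3.4), (3.5) and proposition 3.3(c), the terms with $|\alpha|\le D$ contribute at most

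$$2\mu^2/l+2D\|h^{\le D}\|_2^2\le32n\,\frac nl\,\frac nD+Cnl^{-4}\le Cnl^{-2\beta}.$$

Since $D\ge l^{1-5\beta}$, lemma 4.1 bounds the remaining terms by $Cnl^{-3\beta/2}(\log l)^{3/2}$. The total is at most $l^{-\beta}n/2$. □

The construction also has a geometric consequence. Gaussian perimeter means the surface integral of the standard normal density.

**COROLLARY 4.4**

For $0<\delta<1/2$ and all large $l$, some centrally symmetric polytope in $\mathbb R^l$ has Gaussian perimeter at least $l^{1/4-\delta}$ and is a projection of a polyhedron with $l^{C(\delta)}$ facets.

*Proof*

The function $f$ of theorem 4.2 is a norm, and its sublevel sets are such projections. Integrate their perimeters over the levels within $2\sqrt{\operatorname{Var}f}$ of $Ef$. By the coarea formula and Chebyshev's inequality, the integral is at least $\frac34\sqrt{n/2}$. Hence some level has perimeter at least $c\sqrt n/\sigma\ge c\sqrt D\ge l^{1/4-\delta}$. □

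## 5. Discrete and combined approximation

A large effective dimension removes the usual explanation for the success of quasi-Monte Carlo. We now bound the error itself. Spherical harmonics were used for lower bounds of this kind in [4, 8]. The feature here is that the bound matches the Monte Carlo error up to a factor $1-o(1)$.

Let $Q_m$ be the Gegenbauer polynomial of degree $m$ for the sphere in $\mathbb R^l$, normalized by $Q_m(1)=1$. Put $\Lambda_m=m(m+l-2)$. The following facts are standard [7]. The kernel $Q_m(\theta^{\mathrm T}\theta')$ is positive semidefinite, and

$$0\le1-Q_m(t)\le\Lambda_m(1-t)/(l-1),\qquad |t|\le1. \tag{5.1}$$

Suppose the harmonic components of a Lipschitz function $Y$ on the sphere have squared norms $B_m$. Then $\sum\Lambda_mB_m$ is the mean square of its tangential gradient. For a uniformly random orthogonal matrix $U$,

$$E_UY(U\theta)Y(U\theta')=\sum_mB_mQ_m(\theta^{\mathrm T}\theta'). \tag{5.2}$$

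**LEMMA 5.1**

For $l\ge3$ and even $m\ge2$, we have $Q_m\ge-2e^{-c\min(m,l)}$ on $[-1,1]$.

*Proof*

Write $\Lambda=\Lambda_m$. The function $y(\phi)=Q_m(\cos\phi)$ satisfies

$$y''+(l-2)\cot\phi\;y'+\Lambda y=0,\qquad y(0)=1,\quad y'(0)=0.$$

Define $\phi_0\in(0,\pi/2)$ by $(l-2)\cot\phi_0=3\sqrt\Lambda$. The function $v=-y'/y$ satisfies $v'=\Lambda+v^2-(l-2)v\cot\phi$. On $(0,\phi_0]$, the right side is positive at $v=0$ and negative at $v=\sqrt\Lambda$. Hence $0\le v\le\sqrt\Lambda$ and $y>0$ there.

On the same interval $v'\ge\Lambda-(l-2)v/\phi$, so $v\ge\Lambda\phi/(l-1)$. Since $\phi_0\ge c\min(1,l/\sqrt\Lambda)$,

$$y(\phi_0)\le\exp(-\Lambda\phi_0^2/(2l))\le e^{-c\min(m,l)}.$$

The quantity $y^2+y'^2/\Lambda$ is nonincreasing on $[\phi_0,\pi/2]$. Thus $|y|\le\sqrt2\,y(\phi_0)$ there. Evenness completes the proof. □

**THEOREM 5.2**

Let $f$ be the function of theorem 4.2, with $l$ large. Let $P^\nu=\sum_{i\le N}p_iP_i$ be a mixture of $N\le\exp(l^{1/2-\delta})$ probability distributions, each having a covariance matrix of trace at most $d=l^{1/2-\delta}$. Then

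$$E_U\Big(\int f(Uz)\,P^\nu(dz)-Ef\Big)^2\ge(1-l^{-\delta/8})\,\frac{\operatorname{Var}f}{N}.$$

*Proof*

Put $\tau=l^{-2\beta}$ and $Y(\theta)=X(G\theta)$, so that $f=rY(\theta)$. Let $Y_0$ be the spherical mean of $Y$. The odd harmonics of $Y$ vanish.

We first locate the variance of $Y$. Let $z,z'$ be $\rho$-correlated with $\rho=1-2/D$. By (5.2),

$$Eh(z)h(z')=(Y_0-\mu)^2E[rr']+\sum_{m\ge1}B_mE[rr'Q_m(\theta^{\mathrm T}\theta')].$$

Each expectation on the right is nonnegative, by (1.3) applied to $r$ times a single harmonic. We have $E[rr'\theta^{\mathrm T}\theta']=\rho\le E[rr']\le1$. Hence (5.1) shows that the expectations with $m\le D/16$ are at least $\rho-4m/D\ge1/2$. Proposition 3.3(c) gives

$$(Y_0-\mu)^2+\sum_{1\le m\le D/16}B_m\le C\sigma^2l^{-4}.$$

Also $\operatorname{Var}f=Y_0^2\operatorname{Var}r+\sum_{m\ge1}B_m$ and $\mu^2/l\le16\tau\sigma^2$. With (4.2), this yields

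$$B:=\sum_{m>D/16}B_m\ge(1-C\tau)\operatorname{Var}f. \tag{5.3}$$

Let $\mathcal K=\sum_{m>D/16}B_mQ_m$. Proposition 3.3(a) gives $\sum\Lambda_mB_m\le2nl$. By lemma 5.1 and (5.1),

$$\mathcal K(t)\ge-2e^{-cD}B,\qquad\mathcal K(t)\ge B-3n(1-t). \tag{5.4}$$

Let $\lambda_i$ be the image of the measure $p_i\,r\,P_i$ under $z\mapsto\theta$, and let $v_i$ be its mass. Put $\lambda=\sum\lambda_i$ and $V=\sum v_i$. By (5.2) and positive semidefiniteness, the mean square error is at least

$$Y_0^2(V-Er)^2+\iint\mathcal K(\theta^{\mathrm T}\theta')\,d\lambda\,d\lambda, \tag{5.5}$$

and both terms are nonnegative. If $|V-Er|\ge\tau$, the first term is at least $cn^2\tau^2\ge cl^{1-10\beta}$. This exceeds $\operatorname{Var}f\le Cl^\beta$, because $\beta<1/16$. We may therefore assume $|V-1|\le2\tau$.

Call $i$ *outer* if $v_i\ge\tau p_i$. The other indices carry mass at most $\tau$, so the outer ones carry at least $1-3\tau$. For every $i$,

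$$\iint(1-\theta^{\mathrm T}\theta')\,d\lambda_i\,d\lambda_i=\frac{p_i^2}{l}\left[\Big(\int|z|\,dP_i\Big)^2-\Big|\int z\,dP_i\Big|^2\right]\le\frac{p_i^2d}{l}.$$

Now $nd/(l\tau^2)\le l^{-5\beta}$ and $B\ge c$. For outer $i$, the second bound in (5.4) therefore gives

$$\iint\mathcal K\,d\lambda_i\,d\lambda_i\ge(1-\tau)Bv_i^2.$$

Use the first bound in (5.4) for all other pairs of indices, and apply Cauchy–Schwarz to the outer masses. The second term of (5.5) is at least

$$B\left[\frac{(1-\tau)(1-3\tau)^2}{N}-8e^{-cD}\right]\ge(1-C\tau)\frac BN,$$

because $D\ge l^{1/2-3\beta}$ and $\log N\le l^{1/2-8\beta}$. The theorem follows from (5.3). □

Each function $f(Uz)$ is the recourse function of a problem of the same size, variance and kurtosis, with the same distribution of $\xi$. Only $W_0$ changes. Consider any scheme, randomized or not, that builds such a mixture from the distribution alone. By Fubini's theorem, it has essentially the Monte Carlo error on at least one of these problems. This covers the following schemes.

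(1) *Discrete approximation*, including quasi-Monte Carlo under any fixed factorization, quantization and moment matching, with nonnegative probabilities.

(2) *Lower dimensional approximation*, with the conditional normal laws on arbitrarily placed affine sets of dimension at most $d$.

(3) *Combined box and normal approximation* as in [2, section 5], when the components have total variance at most $d$.

One can also regard the entries of $U$ as first-stage variables. This gives a single program with a random technology matrix. For it, even a mixture tailored to the program has an error of Monte Carlo size at some first-stage decision.

We finish with the converse. It reweights a sample by polynomial control variates, in the spirit of [18].

**THEOREM 5.3**

Let $l\ge2$, $\kappa\ge1$, $\omega\ge0$ and $0<\epsilon<1$. Suppose that

$$\log N\ge C\kappa^2\epsilon^{-3/2}(1+\omega)\log l.$$

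There is a random probability distribution on $N$ points, depending only on these parameters, whose mean square error is at most $\epsilon\operatorname{Var}f/N$ for every convex Lipschitz $f$ with $\kappa(f)\le\kappa$ and $\omega(f)\le\omega$. For $\omega=\sqrt{2l}$, the last condition always holds.

*Proof*

Let $d=\lceil2\kappa^2(8/\epsilon)^{3/2}(1+2\omega)\rceil$, and put

$$\mathcal H(z,z')=\sum_{1\le|\alpha|\le d}H_\alpha(z)H_\alpha(z').$$

Hypercontractivity [17] gives $\|H_\alpha\|_4\le3^{|\alpha|/2}$. For independent arguments, therefore, $\|\mathcal H\|_4\le M:=(3l+3)^d$.

Draw $z_1,\ldots,z_N$ independently, and put $t_i=(N-1)^{-1}\sum_{j\ne i}\mathcal H(z_i,z_j)$. If all $|t_i|\le1/2$, use probabilities proportional to $1-t_i$. Otherwise use equal probabilities. Given $z_i$, the summands in $t_i$ are independent and centered, so $Et_i^4\le3M^4/(N-1)^2$. The second case thus has probability at most $192M^4/N$.

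Assume $Ef=0$ and $\operatorname{Var}f=1$. The function

$$R(z,z')=f(z)\mathcal H(z,z')-f^{\le d}(z')$$

has mean zero in each argument, and $\|R\|_2\le\kappa M$. We have

$$Z:=\frac1N\sum_i(1-t_i)f(z_i)=\frac1N\sum_i(f-f^{\le d})(z_i)-\frac1{N(N-1)}\sum_{i\ne j}R(z_i,z_j).$$

The two sums on the right are orthogonal. By theorem 2.1,

$$EZ^2\le\frac{\epsilon}{8N}+\frac{4\kappa^2M^2}{N^2}.$$

In the first case the error is at most $2|Z|$. In the second it is the sample mean, whose fourth moment is at most $3\kappa^4/N^2$. By Cauchy–Schwarz, the mean square error is at most

$$4EZ^2+\frac{24\kappa^2M^2}{N^{3/2}}\le\frac1N\left(\frac\epsilon2+\frac{40\kappa^2M^2}{\sqrt N}\right).$$

This is at most $\epsilon/N$ when $N\ge(80\kappa^2M^2/\epsilon)^2$, which the hypothesis ensures. □

## 6. Conclusions

For normal right-hand sides and bounded kurtosis, the worst-case effective dimension of a recourse function is $l^{1/2+o(1)}$. Problems of polynomial size come arbitrarily close to this exponent, whatever linear transformation is used. The same exponent governs the logarithm of the number of scenarios needed for a guaranteed gain over Monte Carlo. The gains observed in practice must therefore come from structure beyond convexity and a compact linear description. Theorems 2.1 and 5.3 identify one sufficient condition, a moderate value of $\omega(f)$.

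The examples are asymptotic, and their degree $C(\delta)$ grows rapidly as $\delta$ tends to zero. They also have many more deterministic rows than random ones. We have not determined the sharp exponent for problems of linear size, or for problems of polynomial size without the rows $W_0$.
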